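\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Universal Formula for Near-optimal\\ H-infinity Control of Large-scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The H-infinity problem for $\dot x=Ax+Bu+w$ with performance output $(x,u)$ has a closed-form solution when $A$ is symmetric and Hurwitz. We show that no such structure is needed if a small loss is accepted. For every $\kappa$ and $\eps$ there is one noncommutative polynomial $P$, of degree $(\kappa/\eps)^2$ up to logarithms, such that $u=B^TP(A,A^T,BB^T)x$ is within a factor $1+\eps$ of optimal for every plant, of any dimension, with $\|A\|,\|B\|\le1$ and optimal gain at most $\kappa$. The formula does not contain the optimal gain. Hence such plants can be controlled near-optimally from local model data on every graph. The same law also attenuates the disturbances in each region of the network almost as well as the best centralized controller designed for a bounded enlargement of that region. Both statements extend to noisy output feedback, with a degree polynomial in $\kappa/\eps$.
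\end{abstract}

\section{Introduction}

A controller for a large network should be local in two senses. Each actuator should use nearby measurements, and its gains should be computable from the nearby part of the model. Standard $H_\infty$ synthesis \cite{dgkf,ga} offers neither. It uses the whole model and searches for a performance level $\gamma$ that is common to the whole network.

Bergeling, Pates and Rantzer \cite{bpr}, building on \cite{lr}, found systems for which this can be avoided. They bound the optimal gain from below by a least-squares problem at a single frequency, and read off a controller from its solution. For $\dot x=Ax+Bu+w$ with $A$ symmetric and Hurwitz, the result is the optimal law $u=B^TA^{-1}x$. It contains no level $\gamma$, and for diagonal $A$ it is local in both senses. Related formulas are known for self-adjoint infinite-dimensional systems \cite{bmr}, for nearly symmetric systems \cite{vr}, and for passive and reciprocal networks \cite{pates}. All of them rely on special structure. It is also asked in \cite{bpr} whether sparse controllers that are close to optimal exist under output feedback.

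For more general plants, much of the literature concerns the first kind of locality. Optimal gains decay with distance for spatially invariant systems \cite{bpd}, and truncated linear-quadratic regulators are near-optimal on graphs of subexponential growth \cite{shin}. The second kind is studied under the name of limited model information. For linear-quadratic costs, the results of \cite{ld,flj} show that it can carry an unavoidable price. A numerical approach to the $H_\infty$ case is given in \cite{fsj}.

The $H_\infty$ problem has an obstacle of its own. The Riccati solution is near-optimal when $\gamma$ is chosen close to the optimal gain, and that number is a global quantity. As Example~\ref{ex:cover} shows, two networks can look the same around every node, out to any prescribed distance, and still have optimal gains that differ by a factor $1.9$.

We show that the optimal gain is not needed. To illustrate the result, consider subsystems
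\begin{equation}\label{network}
\dot x_i=\sum_{k}A_{ik}x_k+\sum_k B_{ik}u_k+w_i
\end{equation}
on an arbitrary graph, where $k$ runs over $i$ and its neighbours. Suppose that $\|A\|,\|B\|\le 1$ and that the optimal gain from $w$ to $(x,u)$ is at most $\kappa$. The plant may be unstable, nonsymmetric and underactuated. We construct a law
\[
u=B^TP(A,A^T,BB^T)\,x
\]
that is within a factor $1+\eps$ of the centralized optimum, where the polynomial $P$ depends on $\kappa$ and $\eps$ only. It is therefore local in both senses, with a radius that does not depend on the graph or its size. It is also near-optimal away from the worst spot of the network. For every set of nodes, its gain from the disturbances in that set is at most $1+\eps$ times the best gain that any controller can achieve for the disturbances in a bounded neighbourhood of the set. We prove the corresponding statements for output feedback.

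The results concern the performance objective of \cite{bpr} and its counterpart with measurement noise. They give near-optimality, not optimality, and the polynomial laws need the a priori bound $\kappa$. Two ideas are used. The frequency in the least-squares bound of \cite{bpr} is replaced by a fixed matrix, which makes the bound almost tight. Then the scalar level $\gamma$ is replaced by a matrix that can be computed locally.

\subsection{Outline}
Section~\ref{sec:recipe} gives an explicit control law for general plants. Section~\ref{sec:poly} contains the main result on polynomial laws, and Section~\ref{sec:of} treats output feedback. Section~\ref{sec:scope} examines the restrictions, and Section~\ref{sec:comparison} relates the results and proofs to earlier work.

\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean norm, $|v|_Q^2=v^TQv$, and $\|\cdot\|$ for the spectral norm and the $L_2$ norm. The imaginary unit is $j$, and $y_+=\max(y,0)$. For a square matrix, $\re T=(T+T^*)/2$ and $\im T=(T-T^*)/2j$. The orthogonal projection onto a subspace $\U$ is $\Pi_\U$. Polynomials in several matrices are noncommutative. All constants implied by $O(\cdot)$ are absolute.

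The functions $\log y$ and $y/(1+y)$ are operator monotone and $1/y$ is operator convex \cite{bhatia}. A matrix $Q\succeq0$ with $d\times d$ blocks satisfies $Q\preceq d\diag(Q_{11},\dots,Q_{dd})$. If the blocks have equal size, we write $\Tr Q=\sum_iQ_{ii}$ for the block trace, so that
\begin{equation}\label{pinch}
Q\preceq d\,I\otimes\Tr Q .
\end{equation}
If $\re T\succeq Q\succeq aI$ with $a>0$, then $T$ is invertible and
\begin{equation}\label{accretive}
\|T^{-1}\|\le 1/a,\qquad a\|T\|^{-2}I\preceq\re T^{-1}\preceq Q^{-1}.
\end{equation}

\section{A closed-form recipe for general plants}\label{sec:recipe}

Consider
\begin{equation}\label{plant}
\dot x=Ax+Bu+w,\qquad A\in\R^{n\times n},\quad B\in\R^{n\times m},
\end{equation}
and put $M(s)=sI-A$ and $N(s)=B$. The plant is called \emph{normalized} if $\|A\|,\|B\|\le1$. This is a choice of time unit: dividing $A$ and $B$ by $c$ multiplies all attainable gains by $c$. The feedback $u=Kx$ gives the closed loop
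\[
T_K=\begin{bmatrix}I\\K\end{bmatrix}(M-NK)^{-1}
\]
from $w$ to $(x,u)$. For a nonzero subspace $\U\subseteq\R^n$, define
\[
\gamma(K,\U)=\|T_K\Pi_\U\|_\infty,\qquad \gamma_*(\U)=\inf_K\gamma(K,\U),
\]
where the infimum is over all proper, real rational, internally stabilizing controllers. We omit $\U$ when $\U=\R^n$. Then $\gamma_*$ is the optimal value of the problem in \cite{bpr}. The identity
\begin{equation}\label{bezout}
\begin{bmatrix}M&-N\end{bmatrix}T_K=I,
\end{equation}
evaluated at $s=0$, shows that $1/\sqrt2\le\gamma_*(\U)\le\gamma_*$ for normalized plants.

Let $S_k$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. In place of a frequency $j\omega_0$ we use the matrix $\Omega_k=(I-S_k)(I+S_k)^{-1}$. Define
\begin{gather*}
F_k=\Omega_k\otimes\begin{bmatrix}I&0\end{bmatrix}-I\otimes\begin{bmatrix}A&B\end{bmatrix},\qquad L_k=F_kF_k^T,\\
E_k=\begin{bmatrix}1&-1&1&\cdots\end{bmatrix}^T\otimes I\in\R^{kn\times n}.
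\end{gather*}
Thus $L_k$ is the matrix $MM^*+NN^*$ of \cite{bpr}, with $M$ and $N$ evaluated at $\Omega_k$. We fix $d\ge2$ and drop the index when $k=d$. Since $F$ is block upper triangular and Toeplitz, $L_k$ is a trailing principal submatrix of $L$ for $k\le d$. Given a symmetric $W$ with $I\otimes W\prec L$, put
\begin{equation}\label{Z}
Z(W)=\frac1d\sum_{k=1}^{d}\sin^2\Big(\frac{\pi k}{d}\Big)\Big(E_k^T(L_k-I\otimes W)^{-1}E_k\Big)^{-1}.
\end{equation}
The matrix $W$ takes the place of $\gamma^{-2}I$.

\begin{theo}\label{thm:closed}
Let \eqref{plant} be normalized and stabilizable, and let $d^2>154\gamma_*^2$. Put $\beta=d^2\log(2d^2)$ and
\[
W=-\frac1\beta\log\big(2d\Tr e^{-\beta L}\big),\qquad K=-B^TZ(W)^{-1}.
\]
Then $K$ is well defined and stabilizing, and $\gamma(K)^{-2}\ge\gamma_*^{-2}-154/d^2$.
\end{theo}

\begin{remark}
The formula involves no Riccati equation and no search over $\gamma$. Like $B^TA^{-1}$, it respects direct sums. If the plant consists of disconnected parts, each part is therefore controlled to within the stated error of its own optimum.
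\end{remark}

The proof ends this section. It rests on three lemmas that are also used later. The first is the least-squares bound at $\Omega$.

\begin{lem}\label{lem:lower}
If $p\in\R^d\otimes\U$, then $p^TLp\ge\gamma_*(\U)^{-2}|p|^2$.
\end{lem}
\begin{proof}
For a rational matrix $T$ without a pole at $s=1$, write $T\big(\frac{1-z}{1+z}\big)=\sum_iT_iz^i$ and define $T(\Omega)=\sum_iS^i\otimes T_i$. This map is multiplicative and sends $[M\;\;{-N}]$ to $F$. If $T\in RH_\infty$, then $T(\Omega)$ is a finite section of a Toeplitz operator of norm $\|T\|_\infty$, so $\|T(\Omega)\|\le\|T\|_\infty$. Take $T=T_K\Pi_\U$ with $K$ stabilizing. By \eqref{bezout}, $FT(\Omega)=I\otimes\Pi_\U$. Hence $|p|=|T(\Omega)^TF^Tp|\le\gamma(K,\U)|F^Tp|$.
\end{proof}

The second lemma turns finite-horizon value functions into one stationary storage function.

\begin{lem}\label{lem:average}
Let $\Phi$ be a quadratic form on $\R^n\times\R^n$, and let
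\[
J_k(q_1,\dots,q_k)=\sum_{i=1}^k\Phi(q_i-q_{i-1},\,q_i+q_{i-1}),\qquad q_0=0 .
\]
Assume that $J_d$ is positive definite. Define symmetric matrices by
\[
a^TZ_ka=\min\{J_k(q):q_k=a\},\qquad Z=\frac1d\sum_{k=1}^d\sin^2\Big(\frac{\pi k}d\Big)Z_k .
\]
Then $0\prec Z_d\preceq2Z\preceq Z_1$. Moreover, with $\tau=\sin^2(\pi/2d)$,
\begin{equation}\label{averaged}
2\xi^TZp\le(1-\tau)\Phi(\xi,p)+\tau\Phi(p,\xi)\qquad\text{for all }\xi,p .
\end{equation}
\end{lem}
\begin{proof}
Inserting zeros at the start of a sequence does not change its cost. Hence each $J_k$ is positive definite and $Z_1\succeq\dots\succeq Z_d\succ0$. The numbers $\chi_k=\sqrt{2/d}\,\sin(\pi k/d)$ satisfy
\[
\chi_0=\chi_d=0,\qquad\sum_{k=1}^d\chi_k^2=1,\qquad\sum_{k=1}^d\chi_k\chi_{k-1}=\cos\frac\pi d=1-2\tau .
\]
As $2Z=\sum_k\chi_k^2Z_k$, the first claim follows. Put $\ell(a,b)=\Phi(a-b,a+b)$ and $Z_0=0$. By the definition of $Z_k$, and since $\chi_0=0$,
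\[
\chi_k^2\,a^TZ_ka-\chi_{k-1}^2\,b^TZ_{k-1}b\le\ell(\chi_ka,\chi_{k-1}b),\qquad k=1,\dots,d .
\]
Summation gives $2a^TZa-2b^TZb\le(1-\tau)\ell(a,b)+\tau\ell(a,-b)$. This is \eqref{averaged} with $\xi=a-b$ and $p=a+b$.
\end{proof}

We will use the coordinates $p_i=q_i+q_{i-1}$. In them, the vector of differences $q_i-q_{i-1}$ is $(\Omega_k^T\otimes I)p$, and $q_k=(-1)^{k-1}E_k^Tp$. So if $J_k$ has the matrix $\mathbf J_k$ in these coordinates, then
\begin{equation}\label{Zk}
Z_k=(E_k^T\mathbf J_k^{-1}E_k)^{-1}.
\end{equation}

\begin{lem}\label{lem:recipe}
(a) Suppose that $Z\succ0$ and
\begin{equation}\label{ric}
BB^T-AZ-ZA^T-Z^2\succeq\widetilde W
\end{equation}
with $\widetilde W\succ0$. Then $K=-B^TZ^{-1}$ is stabilizing, and for every $\U$ we have $\gamma(K,\U)^2\le\|\Pi_\U\widetilde W^{-1}\Pi_\U\|$.

(b) Suppose that the plant is normalized, $W\succeq-I$ and $I\otimes W\prec L$. Then $Z=Z(W)$ is positive definite and satisfies \eqref{ric} with $\widetilde W=W-153d^{-2}I$.
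\end{lem}
\begin{proof}
(a) With $p=Z^{-1}x$, the closed loop satisfies
\[
\frac{d}{dt}\,x^TZ^{-1}x+|x|^2+|u|^2\le2p^Tw-p^T\widetilde Wp\le w^T\widetilde W^{-1}w .
\]
Both claims follow.

(b) Apply Lemma~\ref{lem:average} to
\begin{equation}\label{Phi}
\Phi(\xi,p)=|\xi-A^Tp|^2+|B^Tp|^2-p^TWp .
\end{equation}
Here $\mathbf J_k=L_k-I\otimes W$, so by \eqref{Zk} the resulting matrix is $Z(W)$. We have $W\prec L_1\preceq5I$ and $2Z\preceq L_1-W\preceq6I$. Take $|p|=1$ and $\xi=A^Tp+Zp$. Then $|\xi|\le4$, $\Phi(p,\xi)\le25+16+16$ and $\Phi(\xi,p)\ge-5$. By \eqref{averaged},
\[
p^T(BB^T-AZ-ZA^T-Z^2-W)p=\Phi(\xi,p)-2\xi^TZp\ge-62\tau\ge-153/d^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
By \eqref{pinch}, $2e^{-\beta L}\preceq I\otimes2d\Tr e^{-\beta L}$. Taking logarithms gives $I\otimes W\prec L$. By Lemma~\ref{lem:lower}, $\Tr e^{-\beta L}\preceq d\,e^{-\beta/\gamma_*^2}I$, so $W\succeq(\gamma_*^{-2}-d^{-2})I$. Now apply Lemma~\ref{lem:recipe}.
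\end{proof}

\section{Polynomial control laws}\label{sec:poly}

For a subspace $\U\subseteq\R^n$, let $\U^{(k)}$ be the span of the images of $\U$ under all products of at most $k$ factors from $\{A,A^T,BB^T\}$, including the empty product. The main result is the following.

\begin{theo}\label{thm:poly}
Let $\kappa\ge1$, $0<\eps\le1/2$ and $\nu=\kappa/\eps$. There are a real polynomial $P$ of degree $O(\nu^2\log^4\nu)$ and an integer $\rho=O(\nu\log^2\nu)$ with the following property. For every normalized plant \eqref{plant}, of any dimensions, with $\gamma_*\le\kappa$, the gain
\[
K=B^TP(A,A^T,BB^T)
\]
is stabilizing, and
\begin{equation}\label{regional}
\gamma(K,\U)\le(1+\eps)\,\gamma_*\big(\U^{(\rho)}\big)\qquad\text{for every nonzero subspace }\U .
\end{equation}
In particular, $\gamma(K)\le(1+\eps)\gamma_*$.
\end{theo}

\begin{coro}\label{cor:network}
Let \eqref{network} be normalized with $\gamma_*\le\kappa$, on any graph, and put $R=2\deg P+1$. The law of Theorem~\ref{thm:poly} has the following properties.
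\begin{enumerate}
\item The input $u_i$ uses only states within distance $R$ of node $i$.
\item Its gains depend only on the blocks of $A$ and $B$ within distance $R$ of node $i$. They need no update when the network is changed further away, provided that the two bounds on the plant still hold.
\item For every set of nodes, the gain from the disturbances in that set is at most $1+\eps$ times the optimal centralized gain for the disturbances within distance $2\rho$ of the set.
\end{enumerate}
\end{coro}
\begin{proof}
A block of a product of $A$, $B$ and their transposes is a sum over walks in the graph, with at most one step for each factor.
\end{proof}

Two examples indicate why a scalar level does not give these properties.

\begin{example}[The optimal gain is not locally computable]\label{ex:cover}
There are nonbipartite $6$-regular graphs of arbitrarily large girth whose adjacency matrices $\mathsf A$ satisfy $\mathsf A\succeq-2\sqrt5\,I$ \cite{lps}. The bipartite double cover of such a graph has the eigenvalue $-6$. On each of the two graphs take $A=-(7I+\mathsf A)/13$ and $B=I/13$. By \cite{bpr}, $\gamma_*^{-2}=\lambda_{\min}(A^2+BB^T)$. This equals $2/169$ on the cover and exceeds $7.3/169$ on the original graph, so the optimal gains differ by a factor above $1.9$. Yet all balls of a given radius, in both graphs, are the same tree once the girth is large.
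\end{example}

\begin{example}[The central controller serves only the worst spot]
Take $A=0$ and $B=\diag(1,b)$ with $0<b<1$, so that $\gamma_*=1/b$. Let $\U$ be the first coordinate axis. Then $\U^{(\rho)}=\U$ and $\gamma_*(\U)=1$. The central controller of \cite{dgkf} at any feasible level $\gamma$ has $u_1=-(1-\gamma^{-2})^{-1/2}x_1$. Its gain from $w_1$ is $\sqrt{2-\gamma^{-2}}\ge\sqrt{2-b^2}$. For $\kappa\ge1/b$, the law of Theorem~\ref{thm:poly} has gain at most $1+\eps$ from $w_1$.
\end{example}

The logarithm in Theorem~\ref{thm:closed} acts on a matrix that may be exponentially ill-conditioned, so that formula is not suited to approximation by polynomials of low degree. We construct another $W$, for which $Z(W)^{-1}$ stays bounded under small complex perturbations of the plant. The next subsection shows that this is enough.

\subsection{Approximation in all dimensions at once}

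A \emph{free function} maps tuples $\Xi=(\Xi_1,\dots,\Xi_4)$ of complex $n\times n$ matrices to $n\times n$ matrices, for all $n$, and respects direct sums and simultaneous similarities within its domain. We use the realization theorem of Agler and McCarthy \cite[Theorem~8.1]{am}. It states that if $\delta$ is a matrix of polynomials and $f$ is a free function of norm at most one on $\{\Xi:\|\delta(\Xi)\|<1\}$, then on that set
\begin{equation}\label{realization}
f(\Xi)=\mathsf a+\mathsf b\,\delta(\Xi)\big(I-\mathsf d\,\delta(\Xi)\big)^{-1}\mathsf c .
\end{equation}
Here $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ are the blocks of a Hilbert space isometry that does not depend on $\Xi$ or $n$, and tensor products with identities are suppressed.

\begin{lem}\label{lem:bernstein}
Let $0<\eta,\alpha\le1/2$, and let $f$ be a free function of norm at most one on
\[
\mathcal D_\eta=\{\Xi:\ \|\Xi_i\|<2,\ \|\im\Xi_i\|<\eta\ \text{ for all }i\}.
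\]
Then a polynomial of degree $O\big(\frac1\eta\log\frac1\eta\,\log\frac1{\eta\alpha}\big)$ approximates $f$ within $\alpha$ on all tuples of Hermitian contractions.
\end{lem}
\begin{proof}
Put $a=\eta/50$. Let $g$ be a Taylor polynomial of $e^{jy/8}$, of degree $O(\log\frac1\eta)$, whose error is at most $a$ on matrices of norm at most $2$. Define
\[
\delta(\Xi)=\bigoplus_i\diag\Big(\frac{\Xi_i}2,\ \frac{g(\Xi_i)}{1+2a},\ \frac{g(-\Xi_i)}{1+2a}\Big).
\]
Suppose that $\|\delta(\Xi)\|<1$, and put $U=e^{j\Xi_i/8}$. Then $\|U^{\pm1}\|\le1+3a$, so the unitary polar factor $U_0$ satisfies $\|U-U_0\|\le3a$. As $\|U-I\|\le e^{1/4}-1$, both $U$ and $U_0$ lie within $1/2$ of $I$. On that ball the power series of the logarithm is $2$-Lipschitz. Since $\log U=j\Xi_i/8$ and $\log U_0$ is skew-Hermitian, $\|\im\Xi_i\|\le48a<\eta$. Thus $\Xi\in\mathcal D_\eta$, and \eqref{realization} applies.

On Hermitian contractions, $\|\delta(\Xi)\|\le(1+a)/(1+2a)\le1-a/2$. Truncating the Neumann series in \eqref{realization} after $k$ terms gives a polynomial of degree at most $k\deg g$, with error at most $(2/a)e^{-ak/2}$.
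\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}

It suffices to obtain the factor $1+O(\eps)$ for $\eps$ below a small absolute constant, since $\eps$ can then be rescaled. The proof has four parts.

\medskip\noindent\emph{Part 1: the matrix level.}
Put
\[
\Lambda=\log\nu,\qquad h=\frac1{\nu\Lambda},\qquad d=\Big\lceil\frac\kappa{\sqrt\eps}\Big\rceil,\qquad\rho=\Big\lceil\frac{15\Lambda}h\Big\rceil .
\]
For $0\le t\le2$, let $\psi_t(\sigma)$ be the convolution of $(t-|\sigma|)_+$ with the centred Gaussian density of standard deviation $h$. Then
\begin{equation}\label{fourier}
\psi_t(\sigma)=\int_\R\frac{1-\cos t\theta}{\pi\theta^2}\,e^{-h^2\theta^2/2}\,e^{j\theta\sigma}\,d\theta,
\qquad\int_\R\frac{1-\cos t\theta}{\pi\theta^2}\,d\theta=t .
\end{equation}
For $\sigma\ge0$ we have
\begin{equation}\label{psibounds}
\psi_t(\sigma)\ge(t-\sigma-h)_+,\qquad
\psi_t(\sigma)\le2e^{-\Lambda^2/2}\ \text{ if }\sigma\ge t+h\Lambda .
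\end{equation}
Since $\psi_t$ is even and entire, $\psi_t(\sigma)=\phi_t(\sigma^2)$ with $\phi_t$ entire. Define
\begin{gather*}
D_t=\phi_t(L),\qquad G_t=\Big(I+\frac d{h^2}\Tr D_t^2\Big)^{-1},\qquad W_0=\int_0^22t\,G_t\,dt,\\
W=(1-2\eps)W_0-3\eps\kappa^{-2}I,\qquad X=Z(W)^{-1}.
\end{gather*}
The matrix $G_t$ acts as a soft projection onto the directions in which the gain $1/t$ is attainable. All these matrices depend on $B$ only through $BB^T$. If
\[
H=\begin{bmatrix}0&F\\F^T&0\end{bmatrix},
\]
then $\psi_t(H)$ is block diagonal with leading block $D_t$.

\medskip\noindent\emph{Part 2: complex perturbations.}
In all the formulas, substitute
\[
\Xi_1+j\Xi_2,\quad\Xi_1-j\Xi_2,\quad\Xi_3+j\Xi_4,\quad\Xi_3-j\Xi_4
\]
for $A$, $A^T$, $B$, $B^T$, respectively. Normalized real plants with square $B$ correspond to tuples of Hermitian contractions. Let $\eta=c\sqrt\eps\,h/(d\Lambda)$ with a small absolute constant $c$, so that $1/\eta=O(\nu^2\Lambda^2)$. We claim that $W$ is defined on $\mathcal D_\eta$, and that there
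\begin{equation}\label{margin}
\re(L-I\otimes W)\succeq\eps\kappa^{-2}I .
\end{equation}

Fix $\Xi\in\mathcal D_\eta$, and mark the values at the Hermitian tuple $\re\Xi$ by a bar. The substitutes for $F$ and $F^T$ are $\bar F+jF'$ and $\bar F^*+jF'^*$, where $\|F'\|\le3\eta$. Hence
\[
\re L\succeq\bar L-9\eta^2I,\qquad\|H-\bar H\|\le3\eta\le h .
\]
Since $\bar H$ is Hermitian, $\|e^{j\theta H}-e^{j\theta\bar H}\|\le e^{3\eta|\theta|}-1\le3\eta|\theta|e^{h|\theta|}$. By \eqref{fourier},
\[
\|D_t-\bar D_t\|\le\Delta:=2\eta\int_\R\min(|\theta|,|\theta|^{-1})\,e^{h|\theta|-h^2\theta^2/2}\,d\theta=O(\eta\Lambda).
\]
We choose $c$ so that $3d^2\Delta^2\le\eps h^2$. For a unit vector $v$,
\[
\re v^*D_t^2v\ge|\bar D_tv|^2-2\Delta|\bar D_tv|-\Delta^2\ge\tfrac12|\bar D_tv|^2-3\Delta^2 .
\]
Taking the block trace and applying \eqref{pinch} to $\bar D_t^2$ gives
\[
I\otimes\re\Big(I+\frac d{h^2}\Tr D_t^2\Big)\succeq(1-\eps)\Big(I+\frac{\bar D_t^2}{2h^2}\Big).
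\]
By \eqref{accretive}, $G_t$ exists, $\|G_t\|\le2$, and
\[
I\otimes\re W_0\preceq\frac1{1-\eps}\int_0^22t\Big(I+\frac{\bar D_t^2}{2h^2}\Big)^{-1}dt .
\]
The integral is a function of $\bar L\succeq0$. Let $\sigma^2$ be an eigenvalue of $\bar L$, with $\sigma\ge0$, and put $s=\sigma+h$. By \eqref{psibounds}, the corresponding eigenvalue of the integral is at most
\begin{align*}
s^2+\int_0^2\frac{2(s+y)}{1+y^2/2h^2}\,dy
&\le s^2+\sqrt2\,\pi sh+2h^2\log(1+2/h^2)\\
&\le(1+\eps)\sigma^2+O\big(h^2(\eps^{-1}+\Lambda)\big).
\end{align*}
The last term is $O(\eps\kappa^{-2}/\Lambda)$, and hence at most $\eps\kappa^{-2}$ for small $\eps$. As $(1-2\eps)(1+\eps)\le1-\eps$, we obtain $I\otimes\re W\preceq\bar L-2\eps\kappa^{-2}I$. Since $9\eta^2\le\eps\kappa^{-2}$, this proves \eqref{margin}.

The bound \eqref{margin} passes to the principal submatrices $L_k-I\otimes W$. Their norms are $O(d^2)$, because $\|\Omega\|\le2d$. Three applications of \eqref{accretive} now show that all inverses in the definition of $X$ exist, and that $\|X\|\le\nu^{O(1)}$ on $\mathcal D_\eta$. Every operation used respects direct sums and similarities, so $X$ is a free function.

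\medskip\noindent\emph{Part 3: performance of $K_0=-B^TX$.}
Return to a real plant as in the theorem. Fix $\U$, and put $\V=\U^{(\rho)}$, $r=1/\gamma_*(\V)\in[1/\kappa,\sqrt2]$ and $t_0=(1-\eps)r$. We first show that
\begin{equation}\label{Dsmall}
|D_tv|\le6e^{-\Lambda^2/2}|v|\qquad\text{for }t\le t_0\text{ and }v\in\R^d\otimes\U .
\end{equation}

After reordering coordinates, $H$ acts on $\R^d\otimes(\R^n\oplus\R^n\oplus\R^m)$. We place $v$ in the first summand. Let $\Pi$ be the projection onto $\R^d\otimes(\V\oplus\R^n\oplus\R^m)$, and put $H'=\Pi H\Pi$. On the first summand, $H'^2$ is the compression of $L$ to $\R^d\otimes\V$. By Lemma~\ref{lem:lower} this compression is at least $r^2$. As $r-t\ge\eps/\kappa=h\Lambda$, \eqref{psibounds} gives $|\psi_t(H')v|\le2e^{-\Lambda^2/2}|v|$.

Write $H=H_0+H_1$, where $H_0$ is the value of $H$ at $A=0$, $B=0$. Then $\|H_1\|\le2$. The subspaces
\[
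\mathcal S_i=\R^d\otimes\big(\U^{(i)}\oplus\U^{(i)}\oplus B^T\U^{(i)}\big)
\]
satisfy $H_0\mathcal S_i\subseteq\mathcal S_i$ and $H_1\mathcal S_i\subseteq\mathcal S_{i+1}$, and they lie in the range of $\Pi$ for $i\le\rho$. Expand $e^{j\theta H}v$ and $e^{j\theta H'}v$ by iterating Duhamel's formula, with the perturbations $H_1$ and $\Pi H_1\Pi$. Since $v\in\mathcal S_0$, the terms of order below $\rho$ agree. Each remainder is at most $(2|\theta|)^\rho|v|/\rho!$, which is at most $e^{-\rho}|v|$ when $|\theta|\le\Lambda/h$. For larger $|\theta|$ we use that the exponentials are unitary. In both cases
\[
e^{-h^2\theta^2/2}\,\big|(e^{j\theta H}-e^{j\theta H'})v\big|\le2e^{-\Lambda^2/2}|v| .
\]
With \eqref{fourier} and $t\le2$, this proves \eqref{Dsmall}.

For $w\in\U$ and $t\le t_0$, it follows that
\[
w^TG_t^{-1}w\le\big(1+36d^2h^{-2}\nu^{-\Lambda}\big)|w|^2\le(1+\eps)|w|^2
\]
when $\eps$ is small, since $d\le2\nu$ and $\eps\ge1/\nu$. We have $W_0\succeq\int_0^{t_0}2tG_t\,dt$, so operator convexity of the inverse gives
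\begin{equation}\label{W0}
w^TW_0^{-1}w\le t_0^{-4}\int_0^{t_0}2t\,w^TG_t^{-1}w\,dt\le\frac{1+\eps}{(1-\eps)^2}\,\gamma_*(\V)^2|w|^2 .
\end{equation}
The case $\U=\R^n$ shows that $W_0\succeq\frac12\kappa^{-2}I$. Therefore
\[
\widetilde W=W-153d^{-2}I\succeq(1-2\eps)W_0-156\eps\kappa^{-2}I\succeq(1-314\eps)W_0 .
\]
Also $I\otimes W\prec L$, by \eqref{margin} applied with the square matrix $(BB^T)^{1/2}$ in place of $B$. By Lemma~\ref{lem:recipe} and \eqref{W0}, $K_0$ is stabilizing and satisfies \eqref{regional} with the factor $1+O(\eps)$.

\medskip\noindent\emph{Part 4: the polynomial.}
Apply Lemma~\ref{lem:bernstein} to $X$ divided by its bound from Part~2. This gives a polynomial in $A,A^T,B,B^T$, of degree $O(\nu^2\Lambda^4)$, that is within $\eps\kappa^{-2}$ of $-X$ for all normalized plants with square $B$. Since $X$ is real for real plants, we may discard the imaginary parts of the coefficients. For a general $B$, evaluate the polynomial at
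\[
\hat A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad\hat B=\begin{bmatrix}0&B\\0&0\end{bmatrix}.
\]
The leading block of $X(\hat A,\hat B)$ is $X(A,B)$. The leading block of each monomial is either identically zero or a monomial in $A,A^T,BB^T$. This defines $P$, and $\|K-K_0\|\le\eps\kappa^{-2}$.

With $R_0=(M-NK_0)^{-1}$ we have $\|R_0\|_\infty\le\|T_{K_0}\|_\infty\le2\kappa$ and
\[
T_K=\left(T_{K_0}+\begin{bmatrix}0\\K-K_0\end{bmatrix}R_0\right)\big(I-B(K-K_0)R_0\big)^{-1}.
\]
Hence $K$ is stabilizing and $\|T_K-T_{K_0}\|_\infty=O(\eps)$. Since $\gamma_*(\V)\ge1/\sqrt2$, this proves \eqref{regional}.\qed

\section{Output feedback}\label{sec:of}

Consider
\begin{equation}\label{ofplant}
\dot x=Ax+Bu+w,\qquad y=Cx+v,\qquad C\in\R^{l\times n},
\end{equation}
with $u=Ky$. The plant is normalized if $\|A\|,\|B\|,\|C\|\le1$. In this section $T_K$ is the closed loop from $(w,v)$ to $(x,u)$. For a subspace $\U=\U_w\oplus\U_v\subseteq\R^n\oplus\R^l$, define $\gamma(K,\U)$, $\gamma_*(\U)$ and $\gamma_*$ as before, now over internally stabilizing output feedback controllers. Let $\U^{(k)}$ be the span of the images of $\U$ under at most $k$ of the maps that send $(w,v)$ to
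\[
(Aw,0),\quad(A^Tw,0),\quad(BB^Tw,0),\quad(C^Tv,0),\quad(0,Cw).
\]

\begin{theo}\label{thm:of}
Let $\kappa\ge1$, $0<\eps\le1/2$ and $\nu=\kappa/\eps$. There are real polynomials $P_1,P_2,P_3$ of degree $\nu^{O(1)}$ and an integer $\rho\le\nu^{O(1)}$ with the following property. For every normalized plant \eqref{ofplant}, of any dimensions, with $\gamma_*\le\kappa$, the controller $K$ given by
\[
\dot{\hat x}=P_1\hat x+P_2C^Ty,\qquad u=B^TP_3\hat x,
\]
with each $P_i$ evaluated at $(A,A^T,BB^T,C^TC)$, is internally stabilizing. It satisfies
\[
\gamma(K,\U)\le(1+\eps)\,\gamma_*\big(\U^{(\rho)}\big)\qquad\text{for every }\U=\U_w\oplus\U_v .
\]
In particular, $\gamma(K)\le(1+\eps)\gamma_*$.
\end{theo}

\begin{remark}
On a network, each node holds a controller state of the same size as its plant state. It exchanges signals and model data only within distance $\nu^{O(1)}$. In this sense the theorem answers the question on output feedback in \cite{bpr}, without any symmetry assumption.
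\end{remark}

We do not track the exponent, so an elementary approximation argument is enough. A \emph{block polynomial} is a block matrix, acting between copies of the state, input and output spaces, whose blocks are real linear combinations of well-defined products of $A,B,C$ and their transposes. A matrix function of the plant, which may also depend on $\kappa$ and $\eps$, is \emph{tame} if two conditions hold uniformly over the plants in the theorem. Its norm is $\nu^{O(1)}$, and for every $b$ there is a $b'$ such that it is within $\nu^{-b}$ of a plant-independent block polynomial of degree at most $\nu^{b'}$. Tameness is preserved by products, transposes, passing to sub-blocks, and sums of $\nu^{O(1)}$ uniformly tame terms.

\begin{lem}\label{lem:tame}
Let $f$ be tame and symmetric with $\|f\|\le\nu^a$. Let $\varphi$ be a real function whose values and Lipschitz constant on $[-2\nu^a,2\nu^a]$ are bounded by $\nu^{O(1)}$. Then $\varphi(f)$ is tame. In particular, $f^{-1}$ is tame if $f\succeq\nu^{-O(1)}I$.
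\end{lem}
\begin{proof}
By Jackson's theorem, $\varphi$ is within $\nu^{-b}$ on this interval of a polynomial $g$ whose degree and Chebyshev coefficients are bounded by a power of $\nu$. On symmetric contractions the Chebyshev polynomial of degree $k$ is $k^2$-Lipschitz, as follows from its three-term recurrence. So the Lipschitz constant of $g$ on symmetric matrices of norm at most $2\nu^a$ is bounded by a power of $\nu$. Hence $g(\tilde f)$ approximates $\varphi(f)$, where $\tilde f$ is a sufficiently accurate symmetric block polynomial approximation of $f$. For the inverse, take $\varphi(y)=1/\max(y,\nu^{-a'})$ with $a'$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:of}]
Again it suffices to obtain the factor $1+O(\eps)$. Let $d=\nu^{O(1)}$ be an odd integer, to be fixed in Part~4. Put
\[
F_o=\Omega\otimes\begin{bmatrix}I&0\end{bmatrix}-I\otimes\begin{bmatrix}A^T&C^T\end{bmatrix},\qquad L_o=F_oF_o^T .
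\]
We say that a block vector \emph{lies over} $\V=\V_w\oplus\V_v$ if its state blocks belong to $\V_w$ and its output blocks to $\V_v$.

\medskip\noindent\emph{Part 1: a lower bound.}
Every closed loop satisfies
\begin{equation}\label{twoids}
\begin{bmatrix}M&-N\end{bmatrix}T_K=\begin{bmatrix}I&0\end{bmatrix},\qquad
T_K\begin{bmatrix}M\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.
\end{equation}
As in Lemma~\ref{lem:lower}, the first identity gives $L\succeq\kappa^{-2}I$. We claim that if $x,w\in\R^d\otimes\R^n$ and $(F_o^Tx,w)$ lies over $\V$, then
\begin{equation}\label{oflower}
|x|^2+|w+2EE^Tx|^2_{L^{-1}}\le\gamma_*(\V)^2\big(|F_o^Tx|^2+|w|^2\big).
\end{equation}

Let $e=(1,-1,\dots,1)^T\in\R^d$. Since $d$ is odd,
\[
\Omega_{2d}=\begin{bmatrix}\Omega&-2ee^T\\0&\Omega\end{bmatrix}.
\]
Reversing the order of the $d$ coordinates fixes $e$ and turns $\Omega$ into $\Omega^T$. Apply the block upper triangular matrix $T_K(\Omega_{2d})$ to the disturbance whose first half is $(w,0)$ and whose second half is $F_o^Tx$ in reversed order. By the second identity in \eqref{twoids}, the second half of the response is $(x,0)$ in reversed order. By the first identity, the first half $z$ satisfies $Fz=w+2EE^Tx$, so $|z|^2\ge|w+2EE^Tx|^2_{L^{-1}}$. The norm of the response is at most $\gamma(K,\V)$ times that of the disturbance. This proves \eqref{oflower}.

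Taking for $\V$ the whole space, and $w=0$, gives $L_o\succeq\kappa^{-2}I$. Substitute $x=L_o^{-1}F_of$ in the left side of \eqref{oflower}, and let $\Theta\succeq0$ be the matrix of the resulting quadratic form in $(f,w)$. It is tame, and it acts on $2d$ copies of the state space and $d$ copies of the output space. Since $|F_o^Tx|\le|f|$, we have $\|\Theta\|\le\kappa^2$.

\medskip\noindent\emph{Part 2: the matrix level.}
For a matrix $\Gamma=\diag(\Gamma_w,\Gamma_v)$ on $\R^n\oplus\R^l$, let $[\Gamma]$ be the block diagonal matrix, of the size of $\Theta$, with $\Gamma_w$ on each state block and $\Gamma_v$ on each output block. For integers $0\le i<\kappa^2/\eps$, put $\varphi_i(y)=(y/\eps-i)_+^2$. Let $Q_i=\diag(Q_{i,w},Q_{i,v})$, where $Q_{i,w}$ is $3d$ times the sum of the diagonal state blocks of $\varphi_i(\Theta)$, and $Q_{i,v}$ is $3d$ times the sum of its diagonal output blocks. As in \eqref{pinch}, $\varphi_i(\Theta)\preceq[Q_i]$. Define the tame matrix
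\[
\Gamma^0=3\eps I+\eps\sum_iQ_i(I+Q_i)^{-1},\qquad3\eps I\preceq\Gamma^0\preceq(\kappa^2+4\eps)I .
\]
For $0\le y\le\kappa^2$,
\[
\eps\sum_i\frac{\varphi_i(y)}{1+\varphi_i(y)}\ge y-\eps\sum_{k\ge0}\frac1{1+k^2}\ge y-3\eps .
\]
Operator monotonicity therefore gives
\begin{equation}\label{majorant}
\Theta\preceq[\Gamma^0].
\end{equation}

\medskip\noindent\emph{Part 3: the level is nearly optimal on each subspace.}
Let $\rho$ be an even integer of size $\nu^{a_0}$, where $a_0$ is a sufficiently large constant, chosen after $d$. Fix $\U$ and put $\gamma=\gamma_*(\U^{(\rho)})$. We show that
\begin{equation}\label{oflocal}
\|\Pi_\U\Gamma^0\Pi_\U\|\le\gamma^2+6\eps .
\end{equation}

A block polynomial of degree $k$ maps vectors over $\U^{(i)}$ to vectors over $\U^{(i+k)}$. Let $(f,w)$ be a unit vector over $\U^{(\rho/2)}$, and let $b$ be a large constant. By tameness, $x=L_o^{-1}F_of$ is within $\nu^{-b}$ of a vector $x'$ over $\U^{(\rho-1)}$. Applying \eqref{oflower} to $(x',w)$ shows that the form $\Theta$ is at most $\gamma^2+\eps$ at $(f,w)$. So if $\Pi$ is the projection onto the vectors over $\U^{(\rho/2)}$, then
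\[
\varphi_i(\Pi\Theta\Pi)=0\qquad\text{whenever }i\eps\ge\gamma^2+\eps .
\]

For such an $i$, take $g$ and $\tilde\Theta$ from the proof of Lemma~\ref{lem:tame}, so that $g(\tilde\Theta)$ is within $\nu^{-b}$ of $\varphi_i(\Theta)$. The same estimates put $g(\Pi\tilde\Theta\Pi)$ within $\nu^{-b}$ of $\varphi_i(\Pi\Theta\Pi)=0$. The two approximants agree on vectors over $\U$ when $\deg g\cdot\deg\tilde\Theta\le\rho/2$. Hence $\varphi_i(\Theta)$ has norm at most $2\nu^{-b}$ on these vectors, and $\|\Pi_\U Q_i\Pi_\U\|\le12d^2\nu^{-b}$.

Since $Q_i(I+Q_i)^{-1}\preceq Q_i$, all these indices together contribute at most $\eps$ to $\Pi_\U\Gamma^0\Pi_\U$ when $b$ is large. There are at most $\gamma^2/\eps+2$ other indices, and each contributes at most $\eps$. This proves \eqref{oflocal}.

\medskip\noindent\emph{Part 4: two Riccati inequalities.}
For $\Gamma=\diag(\Gamma_w,\Gamma_v)\succ0$, let $\Phi_\Gamma$ be the form \eqref{Phi} with $W=\Gamma_w^{-1}$, and let
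\[
\Psi_\Gamma(\xi,x)=|\xi-Ax|^2_{\Gamma_w}+|Cx|^2_{\Gamma_v}-|x|^2 .
\]
In the coordinates of \eqref{Zk}, their $d$-step costs are
\[
J^c_\Gamma(p)=p^T(L-I\otimes\Gamma_w^{-1})p,\qquad J^o_\Gamma(x)=|F_o^Tx|^2_{I\otimes\Gamma}-|x|^2 .
\]
Evaluate \eqref{majorant} at $f=F_o^Tx$ and $w=(I\otimes\Gamma_w^0)^{-1}p$, and use the inequality $|z|^2_{L^{-1}}\ge2p^Tz-p^TLp$. The result is
\begin{equation}\label{coupling}
J^c_{\Gamma^0}(p)+J^o_{\Gamma^0}(x)\ge4(E^Tp)^T(E^Tx).
\end{equation}
In particular, both costs are nonnegative.

Put $\Gamma^1=(1+\eps)\Gamma^0$. Then
\[
J^c_{\Gamma^1}(p)\ge J^c_{\Gamma^0}(p)+\nu^{-O(1)}|p|^2,\qquad
J^o_{\Gamma^1}(x)=(1+\eps)J^o_{\Gamma^0}(x)+\eps|x|^2 .
\]
Apply Lemma~\ref{lem:average} to $\Phi_{\Gamma^1}$ and $\Psi_{\Gamma^1}$, and call the resulting matrices $Z$ and $Y_0$. They are tame by \eqref{Zk} and Lemma~\ref{lem:tame}. The upper bound in Lemma~\ref{lem:average} gives $Z\preceq3I$ and $\|Y_0\|=O(\kappa^2)$. The lower bound, together with \eqref{coupling} minimized over sequences with given end points, gives
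\[
2q^TZq+2(1+\eps)^{-1}\zeta^TY_0\zeta\ge4q^T\zeta\qquad\text{for all }q,\zeta .
\]
Thus $Y_0\succeq(1+\eps)X$, where $X=Z^{-1}$.

Use \eqref{averaged} with $\xi=A^Tp+Zp$ for the first form, and with $\xi=Ax+(\Gamma_w^1)^{-1}Y_0x$ for the second. This gives
\begin{align*}
BB^T-AZ-ZA^T-Z^2&\succeq(\Gamma_w^1)^{-1}-\nu^{a_1}d^{-2}I,\\
C^T\Gamma_v^1C-A^TY_0-Y_0A-Y_0(\Gamma_w^1)^{-1}Y_0&\succeq I-\nu^{a_1}d^{-2}I .
\end{align*}
The constant $a_1$ does not depend on the choice of $d$, because the above bounds on $\Gamma^0$, $Z$ and $Y_0$ do not. Put $\Gamma=(1+\eps)\Gamma^1$ and $Y=(1+\eps)Y_0$, and fix $d=\nu^{O(1)}$ large enough. Then, for some $\mu\ge\nu^{-O(1)}$,
\begin{equation}\label{tworic}
\begin{aligned}
BB^T-AZ-ZA^T-Z^2-\Gamma_w^{-1}&\succeq\mu I,\\
C^T\Gamma_vC-A^TY-YA-Y\Gamma_w^{-1}Y-I&\succeq\mu I,
\end{aligned}
\end{equation}
and $Y-X\succeq\eps X\succeq\frac\eps3I$.

\medskip\noindent\emph{Part 5: the controller.}
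Let $u=-B^TX\hat x$, where
\[
(Y-X)\dot{\hat x}=\big(Y(A-BB^TX+\Gamma_w^{-1}X)+A^TX+I\big)\hat x+C^T\Gamma_v(y-C\hat x).
\]
Put $\tilde x=x-\hat x$ and $V=|x|_X^2+|\tilde x|_{Y-X}^2$. Then
\[
\dot V=2(X\hat x+Y\tilde x)^T\dot x-2\tilde x^T(Y-X)\dot{\hat x}.
\]
Maximize $\dot V+|x|^2+|u|^2-|w|^2_{\Gamma_w}-|v|^2_{\Gamma_v}$ over $w$ and $v$. The cross terms between $\hat x$ and $\tilde x$ cancel. What remains is minus the first form in \eqref{tworic} at $X\hat x$, minus the second at $\tilde x$. Therefore
\begin{equation}\label{dissipation}
\dot V+|x|^2+|u|^2\le|w|^2_{\Gamma_w}+|v|^2_{\Gamma_v}-\mu\big(|X\hat x|^2+|\tilde x|^2\big).
\end{equation}

The three state-space matrices of this controller are tame. Replace them by block polynomials with errors at most $\nu^{-b}$. These have the form stated in the theorem, since a product can enter the input space only through $B^T$ and leave it only through $B$, and similarly for the output space. The left side of \eqref{dissipation} changes by at most $\nu^{O(1)-b}(|\hat x|^2+|\tilde x|^2+|v|^2)$. For large $b$, \eqref{dissipation} thus remains valid with $\mu/2$ in place of $\mu$ and $\Gamma_v+\eps I$ in place of $\Gamma_v$. The resulting controller $K$ is internally stabilizing, and by \eqref{oflocal}
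\[
\gamma(K,\U)^2\le(1+\eps)^2(\gamma^2+6\eps)+\eps .
\]

If the state part of $\U^{(\rho)}$ is nonzero, then $\gamma\ge1/\sqrt2$ by \eqref{twoids}, and the right side is $(1+O(\eps))\gamma^2$. Otherwise $\U_w=0$ and $C^T\U_v=0$. In that case $\gamma(K,\U)=0$, since the controller reads only $C^Ty$.
\end{proof}

\section{Scope and limitations}\label{sec:scope}

This section shows that two of the differences from the symmetric case cannot be removed.

\subsection{The bound $\kappa$}
No fixed degree serves all stabilizable plants, even if only stability is required.

\begin{example}
Consider $\dot x_1=-x_1+u+w_1$ followed by
\[
\dot x_i=-x_i+x_{i-1}+w_i\quad(2\le i\le n),\qquad\dot x_{n+1}=n^{-1/2}x_n+w_{n+1}.
\]
Put $\sigma=x_{n+1}+n^{-1/2}\sum_{i\le n}x_i$. The law $u=-\sqrt n\,\sigma$ is stabilizing and gives $\|\sigma\|\le\sqrt2\|w\|$. The first $n$ states together have norm at most $\sqrt n\|u\|+n\|w\|$. Hence $\gamma_*=O(n)$, also after $A$ and $B$ are halved to normalize the plant. A law that does not use $x_{n+1}$ leaves a closed-loop pole at zero, and $B^TP(A,A^T,BB^T)$ uses $x_{n+1}$ only if $\deg P\ge n$.
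\end{example}

The degree in Theorem~\ref{thm:poly} must therefore grow at least linearly in $\kappa$. We do not know whether the quadratic growth in the theorem is necessary.

\subsection{Dependence on the other actuators}
In the law $B^TA^{-1}$, the gains of an actuator do not depend on the other columns of $B$. In our laws they depend on the nearby columns. For laws of the form $-B^TX$ with $X$ independent of $B$, exact optimality is confined to the symmetric case.

\begin{prop}
Fix $A,X\in\R^{n\times n}$. Suppose that for every invertible $B\in\R^{n\times n}$, the gain $K=-B^TX$ stabilizes \eqref{plant} and attains $\gamma_*$. Then $A=A^T\prec0$ and $X=-A^{-1}$.
\end{prop}
\begin{proof}
Given $Z\succ0$, put $V=AZ+ZA^T+Z^2$ and choose $BB^T=tI+V$ with $t$ large. By Lemma~\ref{lem:recipe}(a), $\gamma_*^{-2}\ge t$. So for all real $\omega$ and complex $x$,
\[
|(M(j\omega)+BB^TX)x|^2\ge t\big(|x|^2+|B^TXx|^2\big).
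\]
Letting $t\to\infty$ shows first that $X$ is invertible. Put $Z_0=X^{-1}$ and $x=Z_0p$. The terms of order $t^2$ cancel, and those of order $t$ give
\[
j\omega(Z_0-Z_0^T)-AZ_0-Z_0^TA^T-Z_0^TZ_0+AZ+ZA^T+Z^2\succeq0 .
\]
Since $\omega$ is arbitrary, $Z_0$ is symmetric. Since $A-(tI+V)X$ is Hurwitz for large $t$, we have $Z_0\succ0$. The left side vanishes at $Z=Z_0$, so its derivative with respect to $Z$ vanishes there. That is, $(A+Z_0)D+D(A+Z_0)^T=0$ for all symmetric $D$. Taking $D=I$ shows that $A+Z_0$ is skew-symmetric. It then commutes with all symmetric matrices, and so it is zero.
\end{proof}

\section{Comparison to earlier work}\label{sec:comparison}

\subsection{Comparison to results on spatial decay}
Polynomial approximation is the classical route to the decay of inverses of band matrices \cite{dms}. It is also known that the linear-quadratic Riccati solution belongs to the $C^*$-algebra generated by the data \cite{bunce}. Approximating a Riccati-based controller at a \emph{given} level $\gamma$ is in the spirit of these results and of \cite{bpd,shin}, and we claim no novelty for that step. The contribution here is that the level is eliminated. This is what makes the design local, including on graphs where the optimal gain cannot be estimated locally, and it is what gives \eqref{regional}.

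\subsection{Comparison to design with limited model information}
The lower bounds of \cite{ld,flj} concern linear-quadratic costs, a fixed pattern of model information and couplings of unbounded strength. Corollary~\ref{cor:network} shows that, for bounded couplings and bounded optimal gain, the $H_\infty$ competitive ratio tends to one as the radius of model information grows. The convergence is uniform over all graphs. For long-run average quadratic costs, ratio one is reached in \cite{fj} by adaptive controllers that learn the missing parameters. The controllers here are linear and time invariant.

\subsection{Comparison to general $H_\infty$ synthesis}
Superoptimal control \cite{young} also seeks good performance beyond the worst direction. It orders the singular values of the closed loop, whereas \eqref{regional} compares with a separate optimal controller for each subspace of disturbances.

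Several ingredients of the proofs are borrowed. Lemma~\ref{lem:lower} and inequality \eqref{oflower} are finite-section versions of the easy directions of the Toeplitz corona theorem and the distance formula \cite{arveson}. The sine window in Lemma~\ref{lem:average} is a discrete form of the IMS localization of Schr\"odinger operators \cite{cfks}. The matrix $W$ of Theorem~\ref{thm:closed} is a variant of Kato's limit formula for the spectral order \cite{kato}. Lemma~\ref{lem:bernstein} makes the Oka--Weil argument of \cite{am} quantitative for Hermitian matrices. The Duhamel estimate behind \eqref{Dsmall} is of Lieb--Robinson type \cite{lieb}, and the controller in Section~\ref{sec:of} has the structure of the central controller \cite{dgkf} with weighted disturbances.

\section{Conclusions and open questions}
For normalized plants with optimal gain at most $\kappa$, one polynomial formula gives $H_\infty$ control within a factor $1+\eps$ of optimal, in every dimension. This holds for state feedback and for noisy output feedback. On a network the controller is implemented and designed locally, and its performance in each region is governed by the optimum for a neighbourhood of that region.

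The degrees obtained are far too large for direct use, and the polynomial of Theorem~\ref{thm:poly} comes from an existence theorem, although the function it approximates is explicit. The best possible degree remains open. For state feedback and fixed $\eps$, it lies between $\kappa$ and $\kappa^2$ up to constants and logarithms. It would also be useful to find formulas of low degree for particular classes of nonsymmetric plants.

\end{document}
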